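\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage[margin=1in]{geometry}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{observation}[lemma]{Observation}
\newcommand{\dsum}{d_{\rm sum}}
\newcommand{\B}{\mathcal B}
\newcommand{\LP}{\mathrm{LP}}
\newcommand{\sd}{\mathbin{\triangle}}
\newcommand{\DDB}{\textsc{Distinct Diverse Bases}}
\newcommand{\DDP}{\textsc{Distinct Diverse Shortest Paths}}
\newcommand{\DDM}{\textsc{Distinct Diverse Bipartite Matchings}}

\title{The Cost of Forbidding Duplications in Finding\\ Diverse Bases, Paths, and Matchings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A catalog of solutions should not list the same solution twice.
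However, the known polynomial-time algorithms for finding $k$ matroid bases, shortest paths, or bipartite matchings with the largest sum of pairwise weighted Hamming distances may return duplicates.
For $k$ \emph{distinct} solutions, the best known guarantees come from general frameworks with relative error $\Theta(1/k)$.
We ask how much of this error is forced by distinctness alone.
For shortest paths and bipartite matchings, a constant fraction of it is: approximating the optimum within $1-c/k$ is NP-hard for some $c>0$.
Matroids behave differently.
As a main result, we give a deterministic polynomial-time algorithm that finds $k$ distinct bases of any matroid with approximation factor $1-O(k^{-3/2}\log^2 k)$.
The problem is solvable exactly when two bases differ by more than $8\log_2(2k)$ exchanges, and it is fixed-parameter tractable in $k$.
On the other hand, achieving the factor $1-ck^{-5/3}$ is NP-hard for spanning trees and for uniform matroids of rank three.
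\end{abstract}

\section{Introduction}

An optimization model rarely captures everything its users care about, so it is often better to offer them several quite different solutions and let them choose.
A standard formalization asks for $k$ feasible solutions maximizing the sum of their pairwise weighted Hamming distances~\cite{Baste,Frameworks}.
It comes in two versions, depending on whether a solution may be repeated.
Both are in use, and their optima can differ~\cite{Engelhardt}.
For example, suppose that a solution is one of four items with weights $9,9,1,1$, and let $k=4$.
Listing each heavy item twice gives diversity $72$, whereas the only list without duplicates has diversity $60$.

When duplications are allowed, several basic problems can be solved exactly.
Hanaka et al.~\cite{Trees,Paths} gave polynomial-time algorithms for matroid bases, shortest paths, and bipartite matchings.
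These algorithms optimize the number of times each element is used and decompose the result into $k$ solutions, with no control over whether the solutions differ.

The version without duplications is the main subject of Hanaka et al.~\cite{Frameworks}.
Building on the local search of Cevallos et al.~\cite{Local}, they obtained the approximation factor $\max(1-2/k,1/2)$ for every family of solutions with a top-$k$ enumeration algorithm.
(The analysis in fact yields $(k-1)/(k+1)$; see~\cite{Galvez}.)
To our knowledge, no better factor is known for distinct bases, shortest paths, or bipartite matchings, and none of these three problems is known to be NP-hard.
The hardness results of~\cite{Frameworks} come from packing problems that are easy for these families, and the hardness result of Fomin et al.~\cite{Fomin} for bases concerns the minimum distance.

This leads to the following question.
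\emph{If a problem can be solved exactly with duplications, how much accuracy must be given up merely to make the solutions distinct?}
The table shows our answer in terms of the best relative error achievable in time polynomial in the input size and $k$, assuming $\mathrm P\ne\mathrm{NP}$.

\begin{center}
\begin{tabular}{lccc}
\hline
 & with duplications & \multicolumn{2}{c}{without duplications}\\
 & \cite{Trees,Paths} & \cite{Frameworks} & this paper\\
\hline
matroid bases & $0$ & $O(1/k)$ & $O(k^{-3/2}\log^2k)$ and $\Omega(k^{-5/3})$\\
shortest paths & $0$ & $O(1/k)$ & $\Omega(1/k)$\\
bipartite matchings & $0$ & $O(1/k)$ & $\Omega(1/k)$\\
\hline
\end{tabular}
\end{center}

Thus, the error of the general framework has the optimal order even for shortest paths and bipartite matchings, but it can be reduced by a polynomial factor for every matroid.
We do not determine the exact exponent for matroids.
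We also show that distinctness costs nothing unless all bases lie within $O(\log k)$ exchanges of one another, and that the matroid problem can be solved exactly in time $2^{O(k\log^2k)}$ times a polynomial.

Our main algorithm starts from a fractional selection of bases and tries to raise them to value one, one after another, while preserving how often each element is used.
Each failed attempt has a dual certificate.
Together, $f$ such certificates point to roughly $f^2$ bases that have already been selected, so only about $\sqrt k$ attempts can fail.
The use of a concave relaxation follows Cevallos et al.~\cite{Convex}, and our last step is pipage rounding~\cite{Pipage}.
The hardness proofs adapt an idea of Deza et al.~\cite{Deza}, who showed that recognizing degree sequences of $3$-uniform hypergraphs is NP-hard by forcing all triples above a threshold into the solution.

Section~\ref{sec:prel} defines the problems and collects known tools.
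Section~\ref{sec:exact} gives the exact algorithms, Section~\ref{sec:apx} the approximation algorithm, and Section~\ref{sec:hard} the lower bounds.
Section~\ref{sec:concl} lists the remaining questions.

\section{Preliminaries}\label{sec:prel}

Let $E$ be a finite set and $w\colon E\to\mathbb Q_{>0}$.
For a function $\pi$ on $E$ and $X\subseteq E$, we write $\pi(X)=\sum_{e\in X}\pi(e)$.
Let $d_w(X,Y)=w(X\sd Y)$.
The \emph{sum diversity} of a list $\mathcal Y=(Y_1,\dots,Y_k)$ of subsets of $E$ is
\begin{equation}\label{eq:div}
\dsum(\mathcal Y)=\sum_{i<j}d_w(Y_i,Y_j)=\sum_{e\in E}w(e)\,m_e(k-m_e),
\end{equation}
where $m_e$ is the number of indices $i$ with $e\in Y_i$.
Throughout, $k\ge2$, and ``polynomial time'' means polynomial in the input size and $k$.
We refer to~\cite{Schrijver} for matroid terminology.

\begin{definition}[\DDB]
Given a matroid $\mathcal M$ on $E$ by an independence oracle, a weight function $w$, and an integer $k$ not exceeding the number of bases, find $k$ pairwise distinct bases with the largest sum diversity.
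\end{definition}

\DDP{} and \DDM{} are defined in the same way.
Their feasible solutions are, respectively, the edge sets of the paths with the fewest edges between two given vertices, and the perfect matchings of a bipartite graph.
The latter problem is a special case of both \textsc{Diverse Matchings} and \textsc{Diverse Matroid Common Bases} in~\cite{Frameworks}.

Let $\B$ be the set of bases of $\mathcal M$.
The \emph{diameter} of $\mathcal M$ is $\delta=\max_{B,B'\in\B}|B\setminus B'|$.
We fix an arbitrary base $B_0$ and call $D(B)=B\sd B_0$ the \emph{deviation} of a base $B$.

\begin{observation}\label{obs}
Every deviation has at most $2\delta$ elements, and every independent set disjoint from $B_0$ has at most $\delta$ elements.
Equation~\eqref{eq:div} remains valid if $m_e$ counts the bases whose deviation contains $e$.
Passing to the dual matroid, that is, complementing all bases including $B_0$, preserves $\delta$, all deviations, and all distances.
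\end{observation}

\subsection{Known tools}

\begin{theorem}[\cite{Trees,Paths}]\label{thm:dup}
A list of $k$ not necessarily distinct bases with the largest sum diversity can be found in polynomial time.
\end{theorem}

In particular, $\delta$ can be computed by taking $k=2$ and unit weights.

\begin{theorem}[\cite{Brualdi,Greene}]\label{thm:exch}
Let $B,B'\in\B$.
\begin{enumerate}
\item[(i)] There is a bijection $\phi\colon B\setminus B'\to B'\setminus B$ such that $B-e+\phi(e)\in\B$ for every $e\in B\setminus B'$.
\item[(ii)] For every $X\subseteq B\setminus B'$, there is $X'\subseteq B'\setminus B$ such that $(B\setminus X)\cup X'$ and $(B'\setminus X')\cup X$ are bases.
\end{enumerate}
\end{theorem}

The set $X'$ in (ii) can be found in polynomial time by matroid partition.
For any $\pi\colon E\to\mathbb Q$, the $t$ bases with the largest values of $\pi(D(B))$ can be listed in time polynomial in the input size and $t$~\cite{Lawler}, since $\pi(D(B))$ is an affine function of the incidence vector of $B$.

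We also use the equivalence of optimization and separation~\cite{GLS}.
Suppose that the vertices of a polytope have polynomial encoding length and that linear functions can be optimized over it in polynomial time.
Then a linear program over this polytope, with explicitly given additional variables and constraints, can be solved in polynomial time.
Moreover, a point of the polytope can be written in polynomial time as a convex combination of points returned by the optimization algorithm.

\section{Exact algorithms for matroid bases}\label{sec:exact}

\subsection{Matroids of large diameter}

We show that, if the diameter is large, duplicates can be removed from an optimal list without changing its diversity.
Let $\ell=\log_2(2k)$.

\begin{lemma}\label{lem:far}
Suppose that $\delta>8\ell$, and let $\mathcal Y$ be an optimal list of $k$ bases with duplications allowed.
For every member $B$ of $\mathcal Y$, there is a member $B'$ with $|B\setminus B'|>\ell$.
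\end{lemma}
\begin{proof}
Suppose not.
Fix one occurrence of $B$, and let $n_e$ be the number of the other $k-1$ members that disagree with $B$ on $e$.
Then $\sum_e n_e\le2\ell(k-1)$, so at most $4\ell$ elements satisfy $n_e\ge(k-1)/2$.
By the triangle inequality, some base $B^*$ has $|B\setminus B^*|\ge\delta/2>4\ell$.
Theorem~\ref{thm:exch}(i) gives more than $4\ell$ disjoint pairs $\{e,e'\}$ such that $B-e+e'$ is a base.
One of them satisfies $n_e,n_{e'}<(k-1)/2$.
Replacing $B$ with $B-e+e'$ increases the diversity by
\[
w(e)(k-1-2n_e)+w(e')(k-1-2n_{e'})>0,
\]
a contradiction.
\end{proof}

\begin{theorem}\label{thm:large}
If $\delta>8\log_2(2k)$, then \DDB{} can be solved in polynomial time, and its optimal value equals the optimal value with duplications.
\end{theorem}
\begin{proof}
We compute an optimal list $\mathcal Y$ by Theorem~\ref{thm:dup}.
Suppose that $B$ occurs at least twice, and take $B'$ as in Lemma~\ref{lem:far}.
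Since $2^{|B\setminus B'|}>2k$, we can choose $2k+1$ different subsets $X$ of $B\setminus B'$.
For each of them, Theorem~\ref{thm:exch}(ii) gives bases $H_X=(B\setminus X)\cup X'$ and $H'_X=(B'\setminus X')\cup X$.
Their intersections with $B\setminus B'$ show that $H_X\ne H'_X$ and that both $X\mapsto H_X$ and $X\mapsto H'_X$ are injective.
Hence, for some $X$, neither base occurs in $\mathcal Y$.

We replace one occurrence each of $B$ and $B'$ with $H_X$ and $H'_X$.
This preserves all $m_e$, so the list remains optimal, and the number of distinct members increases.
After fewer than $k$ such steps, no duplicate is left.
\end{proof}

\subsection{A fixed-parameter algorithm}

When the diameter is small, a standard greedy construction of representative elements reduces the ground set.

\begin{lemma}\label{lem:kernel}
In polynomial time, we can find $K\subseteq E$ with $|K|\le2\delta(k\delta+1)$ such that some optimal solution of \DDB{} has all its deviations contained in $K$.
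\end{lemma}
\begin{proof}
For $j=1,\dots,k\delta+1$, let $L_j$ be a maximum-weight independent subset of $E\setminus(B_0\cup L_1\cup\dots\cup L_{j-1})$.
We do the same in the dual matroid and let $K$ be the union of all these sets.
The size bound follows from Observation~\ref{obs}.

Take an optimal solution $\mathcal Y$ minimizing $\sum_{B\in\mathcal Y}|D(B)\setminus K|$, and suppose that $e\in D(B)\setminus K$ for some $B\in\mathcal Y$.
By duality, we may assume that $e\in B\setminus B_0$.
The members of $\mathcal Y$ use at most $k\delta$ elements outside $B_0$, so some $L_j$ is disjoint from all of them.
By the choice of $L_j$, the element $e$ is spanned by the elements of $L_j$ of weight at least $w(e)$.
Since $B-e$ does not span $e$, it fails to span one of these elements, say $e'$.
Then $B-e+e'$ is a base that does not occur in $\mathcal Y$.
Using it in place of $B$ changes the diversity by $w(e')(k-1)-w(e)(k-2m_e+1)\ge0$.
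This contradicts the choice of $\mathcal Y$.
\end{proof}

By Theorem~\ref{thm:large}, we may assume that $\delta=O(\log k)$.
Then at most $(|K|+1)^{2\delta}=2^{O(\log^2k)}$ bases have their deviation in $K$.
Trying all sets of $k$ such bases gives the following theorem.

\begin{theorem}\label{thm:fpt}
\DDB{} can be solved in time $2^{O(k\log^2k)}$ times a polynomial in the input size.
\end{theorem}

\section{An approximation algorithm for matroid bases}\label{sec:apx}

By Theorem~\ref{thm:large}, we assume throughout this section that $\delta\le8\log_2(2k)$.
We solve a linear relaxation, transform its optimum into another optimum that is almost integral, and round what remains.

\subsection{A counting lemma}

The following lemma is the source of the exponent $3/2$, and we use it twice.
It says that many bases are needed to block all forward exchanges along a long sequence of elements.

\begin{lemma}\label{lem:count}
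Let $\mathcal Z\subseteq\B$, let $c_1,\dots,c_t$ be distinct elements, and let $W_1,\dots,W_t$ be bases with $c_i\in D(W_i)$.
Suppose that, whenever $i<j$, $c_j\notin D(W_i)$, and $W_i\sd\{c_i,c_j\}$ is a base, this base belongs to $\mathcal Z\setminus\{W_j\}$.
Then
\[
t\le2\delta\bigl(1+\sqrt{2|\mathcal Z|}\bigr).
\]
\end{lemma}
\begin{proof}
Passing to the dual if necessary, we may assume that $s\ge t/2$ of the elements $c_i$ lie outside $B_0$.
We keep only these indices, so $c_i\in W_i$.
We define a graph on the $s$ indices by joining $i<j$ if $W_i-c_i$ does not span $c_j$.

Let $I$ be a stable set of this graph.
For $i\in I$, the set $W_i-c_i$ spans every $c_j$ with $j\in I$ and $j>i$, but it does not span $c_i$.
Hence no element of $\{c_i:i\in I\}$ is spanned by the later ones, and this set is independent.
By Observation~\ref{obs}, $|I|\le\delta$.
By Tur\'an's theorem, the graph has at least $s(s-\delta)/(2\delta)$ edges.

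For an edge $i<j$, we have $c_j\notin W_i$, and $Z=W_i-c_i+c_j$ is a base.
Thus $Z\in\mathcal Z$ and $c_j\in Z\setminus B_0$.
The pair $(Z,c_j)$ determines $j$ and the set $W_i-c_i$.
This set in turn determines $i$: if $W_i-c_i=W_{i'}-c_{i'}$ with $i<i'$, then $c_{i'}\notin W_i$ and $W_i\sd\{c_i,c_{i'}\}=W_{i'}$, which the hypothesis excludes.
Therefore, the graph has at most $\delta|\mathcal Z|$ edges.
We obtain $s(s-\delta)\le2\delta^2|\mathcal Z|$, and hence $s\le\delta+\delta\sqrt{2|\mathcal Z|}$.
\end{proof}

\subsection{The relaxation}

Let
\[
Q=\Bigl\{x\in[0,1]^{\B}:\sum_{B\in\B}x_B=k\Bigr\},\qquad
y_e(x)=\sum_{B:\,e\in D(B)}x_B .
\]
We call $y(x)\in[0,k]^E$ the \emph{load} of $x$, and we set $P=\{y(x):x\in Q\}$.
Let $\varphi\colon[0,k]\to\mathbb R$ be the concave function that agrees with $z(k-z)$ at the integers and is affine between consecutive integers.
Our relaxation is
\[
\LP=\max_{y\in P}\sum_{e\in E}w(e)\varphi(y_e).
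\]
The integral points of $Q$ are the sets of $k$ distinct bases, so $\LP$ is at least the optimal value of \DDB.
We note that
\begin{equation}\label{eq:phi}
\varphi(z)\le z(k-z)\le2\varphi(z).
\end{equation}
Indeed, if $\theta$ is the fractional part of $z$, then $z(k-z)-\varphi(z)=\theta(1-\theta)$.
This is at most $\varphi(z)$, since $\varphi$ is nonnegative and is at least $1$ at one of any two consecutive integers in $[0,k]$.

Linear optimization over $P$ amounts to listing the $k$ best bases, so we can compute an optimum $y^0$ in polynomial time.
The objective is affine on the box $C=\{y:\lfloor y^0\rfloor\le y\le\lceil y^0\rceil\}$.
We compute an optimal vertex $y^*$ of $P\cap C$, which also has value $\LP$.

\begin{lemma}\label{lem:vertex}
The vector $y^*$ has at most $2\delta(1+\sqrt{2k})$ non-integral coordinates.
\end{lemma}
\begin{proof}
Let $F$ be the face of $P$ containing $y^*$ in its relative interior.
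Choose $\pi\in\mathbb R^E$ whose set of maximizers over $P$ is $F$, and let $\tau$ be the $k$th largest of the values $\pi(D(B))$, counted with multiplicity.
Let $\mathcal Z$ and $\mathcal T$ consist of the bases with $\pi(D(B))>\tau$ and $\pi(D(B))=\tau$, respectively.
Then $|\mathcal Z|<k$.
A point $x\in Q$ has its load in $F$ if and only if $x$ is one on $\mathcal Z$ and zero outside $\mathcal Z\cup\mathcal T$.

Let $c_1,\dots,c_t$ be the non-integral coordinates, sorted so that $\pi(c_1)\le\dots\le\pi(c_t)$, and assume that $t\ge1$.
Fix $x\in Q$ with load $y^*$.
For each $i$, there is a base $W_i$ with $c_i\in D(W_i)$ and $0<x_{W_i}<1$.
Hence $W_i\in\mathcal T$ and $0<k-|\mathcal Z|<|\mathcal T|$.
By perturbing the point that spreads the value $k-|\mathcal Z|$ evenly over $\mathcal T$, we see that $\mathbf 1_{D(B)}-\mathbf 1_{D(B')}$ is parallel to $F$ for all $B,B'\in\mathcal T$.

Suppose that $i<j$, $c_j\notin D(W_i)$, and $W=W_i\sd\{c_i,c_j\}$ is a base.
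Then $\pi(D(W))\ge\tau$.
If $W\in\mathcal T$, then both points $y^*\pm\varepsilon(\mathbf 1_{c_j}-\mathbf 1_{c_i})$ lie in $P\cap C$ for small $\varepsilon>0$, which is impossible for a vertex.
Thus $W\in\mathcal Z$, and in particular $W\ne W_j$.
Now Lemma~\ref{lem:count} applies.
\end{proof}

The next lemma lets us handle arbitrary weights: bases that are not fully selected cannot be much farther apart than an average pair.

\begin{lemma}\label{lem:close}
Let $x\in Q$ have load $y^*$.
If $x_B<1$ and $x_{B'}<1$, then $d_w(B,B')\le16\,\LP/k^2$.
\end{lemma}
\begin{proof}
For small $\varepsilon>0$, the point $(1-\varepsilon)x+\varepsilon k\mathbf 1_{B}$ lies in $Q$, where $\mathbf 1_B\in\mathbb R^{\B}$ is the unit vector.
Its load is $y^*+\varepsilon u$ with $u=k\mathbf 1_{D(B)}-y^*$.
Each one-sided slope of $\varphi$ at $y^*_e$ differs from $k-2y^*_e$ by at most one.
For both possible values $u_e\in\{-y^*_e,\,k-y^*_e\}$, we have
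\[
(k-2y^*_e)u_e=k|u_e|-2y^*_e(k-y^*_e).
\]
The optimality of $y^*$ therefore implies
\[
\sum_{e}w(e)\bigl((k-1)|u_e|-2y^*_e(k-y^*_e)\bigr)\le0 .
\]
By~\eqref{eq:phi}, $\sum_ew(e)|u_e|\le4\,\LP/(k-1)\le8\,\LP/k$.
The same holds for the vector $u'$ defined from $B'$.
Since $k\,d_w(B,B')=\sum_ew(e)|u_e-u'_e|$, the lemma follows.
\end{proof}

\subsection{Making the optimum almost integral}

Algorithm~\ref{alg} modifies a point $x\in Q$ while keeping its load equal to $y^*$.
It maintains a set of \emph{frozen} bases, whose values never change again.
The \emph{residual load} of an element $e$ is the sum of $x_B$ over the unfrozen bases $B$ with $e\in D(B)$.
It depends only on $y^*$ and the frozen values.

\begin{algorithm}[t]
\caption{Computing an almost integral optimum of the relaxation.}\label{alg}
Let $x\in Q$ be a point with load $y^*$, and let no base be frozen\;
\While{some unfrozen base $B$ has $x_B>0$ and residual load at least $1$ at every $e\in D(B)$}{
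  Replace $x$ with a point maximizing $x_B$ among all points of $Q$ that have load $y^*$ and agree with $x$ on the frozen bases\;\label{line:lp}
  \eIf{some unfrozen base has value $1$}{freeze one such base\;}{freeze $B$ (a \emph{failure})\;}
}
\Return $x$\;
\end{algorithm}

Every iteration freezes a new base, so the algorithm terminates.
At most $k$ iterations are not failures.

\begin{lemma}\label{lem:fail}
The number of failures is $O(\delta\sqrt k)$.
\end{lemma}
\begin{proof}
Let $x^*$ be the output, and let $B_1,\dots,B_f$ be the bases frozen by failures, in this order.
Then $0<x^*_{B_i}<1$.
Let $\mathcal F_i$ be the set of frozen bases just after the $i$th failure.
We may assume that $f\ge1$.

We first obtain a certificate for each failure.
At the $i$th failure, the optimum found in line~\ref{line:lp} satisfies the upper bounds on all unfrozen variables strictly.
It therefore remains optimal when these bounds are dropped.
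The point $x^*$ is also optimal for the resulting linear program, because it is feasible and has the same value at $B_i$.
Let $\alpha_i$ and $\pi_i\in\mathbb R^E$ be optimal dual variables for the equations $\sum_Bx_B=k$ and $y(x)=y^*$, and put $h_i(B)=\alpha_i+\pi_i(D(B))$.
Dual feasibility and complementary slackness give
\begin{enumerate}
\item[(a)] $h_i(B_i)\ge1$;
\item[(b)] $h_i(B)\ge0$ for every base $B\notin\mathcal F_i$;
\item[(c)] $h_i(B)=0$ for every base $B\notin\mathcal F_i$ with $x^*_B>0$.
\end{enumerate}

We say that an element $e$ is \emph{alive at $i$} if there is a base $W\notin\mathcal F_i$ with $x^*_W>0$ and $e\in D(W)$.
Such a base is a \emph{witness}.
An element alive at $i$ is alive at every earlier index, with the same witness.
Every $e\in D(B_j)$ is alive at $j$, since its residual load was at least one before $B_j$ was frozen and $x^*_{B_j}<1$.

If $l$ is the last index at which $e$ is alive, we call $(\pi_1(e),\dots,\pi_l(e))$ the \emph{signature} of $e$.
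Elements that are never alive have no signature.
A signature is \emph{maximal} if it is not a proper prefix of another signature.
We choose one element for each maximal signature and list these elements as $c_1,\dots,c_t$ in decreasing lexicographic order of their signatures.

We claim that $f\le t+1$.
For each element $e$ with a signature, choose an index $\kappa(e)$ such that the signature of $e$ is a prefix of that of $c_{\kappa(e)}$.
Define vectors in $\mathbb R^{t+1}$ by
\[
u_i=(\alpha_i,\pi_i(c_1),\dots,\pi_i(c_t)),\qquad
v_j=\bigl(1,|D(B_j)\cap\kappa^{-1}(1)|,\dots,|D(B_j)\cap\kappa^{-1}(t)|\bigr).
\]
If $i\le j$, then every $e\in D(B_j)$ is alive at $i$, so $\pi_i(e)=\pi_i(c_{\kappa(e)})$.
Hence $\langle u_i,v_j\rangle=h_i(B_j)$.
This value is positive for $i=j$ by (a), and it is zero for $i<j$ by (c).
The $f\times f$ matrix $(\langle u_i,v_j\rangle)$ is thus triangular and nonsingular, which proves the claim.

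It remains to bound $t$.
Let $W_s$ be a witness for $c_s$ at the last index at which $c_s$ is alive.
Consider $s<s'$.
Neither of the two signatures is a prefix of the other, so there is a first index $i$ at which they differ.
Both elements are alive at $i$, and $\pi_i(c_s)>\pi_i(c_{s'})$.
Moreover, $W_s,W_{s'}\notin\mathcal F_i$, and $h_i(W_s)=0$ by (c).
If $c_{s'}\notin D(W_s)$ and $W=W_s\sd\{c_s,c_{s'}\}$ is a base, then
\[
h_i(W)=\pi_i(c_{s'})-\pi_i(c_s)<0 .
\]
By (b), $W\in\mathcal F_i$, and hence $W\in\mathcal F_f\setminus\{W_{s'}\}$.
We can therefore apply Lemma~\ref{lem:count} with $\mathcal Z=\mathcal F_f$, which has at most $k+f$ members.
This gives
\[
f\le1+2\delta\bigl(1+\sqrt{2(k+f)}\bigr).
\]
Consequently, $f=O(\delta\sqrt k+\delta^2)$, which is $O(\delta\sqrt k)$ because $\delta=O(\log k)$.
\end{proof}

\begin{lemma}\label{lem:mass}
Algorithm~\ref{alg} runs in polynomial time.
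The non-integral coordinates of its output sum to $O(\delta^2\sqrt k)$.
\end{lemma}
\begin{proof}
Let $f$ be the number of failures, and let $N$ be the set of elements whose final residual load lies strictly between zero and one.
Each $e\in N$ has non-integral $y^*_e$ or belongs to the deviation of a base frozen by a failure.
By Lemma~\ref{lem:vertex}, $|N|\le2\delta(1+\sqrt{2k})+2\delta f$.
At termination, the deviation of every unfrozen base with positive value meets $N$.
These bases therefore have total value at most $|N|$.
The non-integral coordinates thus sum to at most $f+|N|$, which is $O(\delta^2\sqrt k)$ by Lemma~\ref{lem:fail}.

There are at most $k+f$ iterations.
To execute line~\ref{line:lp}, consider the polytope of the pairs $(y(x),x_B)$, where $x$ ranges over the points of $Q$ with the prescribed frozen values.
A linear function on this polytope is maximized by filling the unfrozen coordinates greedily.
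This involves only $B$ and the best $2k+f+1$ bases, so it takes polynomial time.
Hence we can solve the linear program, including the equation $y(x)=y^*$, and obtain an optimum with polynomially many nonzero coordinates.
The initial point is obtained in the same way.

Finally, the numbers do not grow from one iteration to the next.
The feasible region in line~\ref{line:lp} is always a face of $\{x\in Q:y(x)=y^*\}$, so every frozen value is a coordinate of a vertex of this fixed polytope.
Such a vertex has at most $|E|+1$ non-integral coordinates, which have polynomial encoding length by Cramer's rule.
\end{proof}

\subsection{Rounding the remaining bases}

\begin{lemma}\label{lem:round}
Let $x\in Q$ have load $y^*$, and let $\mu$ be the sum of its non-integral coordinates.
From the nonzero coordinates of $x$, we can compute in polynomial time $k$ distinct bases with sum diversity at least $(1-8\mu/k^2)\,\LP$.
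\end{lemma}
\begin{proof}
Let $\Lambda=16\,\LP/k^2$ and
\[
G(x)=\sum_{e}w(e)\,y_e(x)\bigl(k-y_e(x)\bigr)-\frac\Lambda2\sum_{B}x_B(1-x_B).
\]
Initially, $G(x)\ge\LP-\Lambda\mu/2$ by~\eqref{eq:phi}.

While $x$ is not integral, it has two non-integral coordinates $x_B$ and $x_{B'}$.
Consider adding $\varepsilon$ to the first and subtracting $\varepsilon$ from the second.
Then $G$ is a quadratic function of $\varepsilon$ with leading coefficient $\Lambda-d_w(B,B')$.
Both coordinates were non-integral in the initial point, so this coefficient is nonnegative by Lemma~\ref{lem:close}.
We can thus move to an endpoint of the feasible range of $\varepsilon$ without decreasing $G$, and one more coordinate becomes integral.
At the end, $x$ describes $k$ distinct bases, and $G(x)$ is their sum diversity.
\end{proof}

Theorem~\ref{thm:large} and Lemmas~\ref{lem:mass} and~\ref{lem:round} together give our main result.

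\begin{theorem}\label{thm:main}
\DDB{} has a deterministic polynomial-time approximation algorithm with factor $1-O(k^{-3/2}\log^2k)$.
For matroids of bounded rank, the factor is $1-O(k^{-3/2})$.
\end{theorem}

Using Theorem~\ref{thm:fpt} whenever this error exceeds $\varepsilon$, we obtain an efficient approximation scheme.

\begin{corollary}
\DDB{} can be approximated within $1-\varepsilon$ in time $2^{\varepsilon^{-2/3}\,\mathrm{polylog}(1/\varepsilon)}$ times a polynomial in the input size and $k$.
\end{corollary}

\section{Hardness of approximation}\label{sec:hard}

An instance of three-dimensional matching consists of disjoint sets $X,Y,Z$ of size $n$ and a set $R\subseteq X\times Y\times Z$.
A \emph{matching} is a set of pairwise disjoint triples of $R$.

\begin{theorem}[\cite{Petrank}]\label{thm:3dm}
There is a constant $\eta>0$ such that it is NP-hard to distinguish instances with a matching of size $n$ from instances in which every matching has size at most $(1-\eta)n$, even if the number of triples containing each element is bounded by a constant.
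\end{theorem}

We call these yes-instances and no-instances.
We may assume that $n$ is large and that every element lies in some triple.
For $S\subseteq R$, let $\mathrm{err}(S)=\sum_{v}|\deg_S(v)-1|$, where $v$ ranges over $X\cup Y\cup Z$.
We have $|S|\ge n-\mathrm{err}(S)$, and deleting at most $\mathrm{err}(S)$ triples turns $S$ into a matching.
Hence
\begin{equation}\label{eq:no}
\mathrm{err}(S)\ge\eta n/2\qquad\text{for every $S\subseteq R$ in a no-instance.}
\end{equation}

\subsection{Encoding a packing problem by weights}

Let $\mathcal X\subseteq2^E$ be a family whose members all have size $L\ge2$.
Let $U\subseteq E$, let $\pi\colon E\to\mathbb Z$, and let $q$ be a positive integer.
We call a member $A$ of $\mathcal X$ \emph{positive}, \emph{neutral}, or \emph{negative} according to the sign of $\pi(A)$.
Let $\mathcal A$ be the set of positive members, let $a_e$ be the number of them containing $e$, and put $k=|\mathcal A|+q$.

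The next lemma chooses weights under which a very diverse solution must use up almost all positive members.
Since these cannot be repeated, almost all of its other members have to be neutral.

\begin{lemma}\label{lem:encode}
Suppose that $|\pi(e)|\le k/2$ and $a_e+1\le k/4$ for all $e\in E$.
Given $\mathcal A$, we can compute in polynomial time weights $w\colon E\to[1/2,3]$ and a number $T$ with the following properties.
\begin{enumerate}
\item[(i)] If there are $q$ pairwise disjoint neutral members covering $U$, then some $k$ distinct members have sum diversity $T$, and $T\le3Lk^2$.
\item[(ii)] Let $\mathcal Y$ consist of $k$ distinct members, and let $n_e$ be the number of its neutral members containing $e$.
Then
\[
\dsum(\mathcal Y)\le T-\frac1L\sum_{e\in U}|n_e-1| .
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Let $b_e=a_e+1$ for $e\in U$ and $b_e=a_e+1/2$ otherwise.
We set
\[
w(e)=\frac{k+\pi(e)}{k-2b_e},\qquad
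T=Lk^2+\sum_{A\in\mathcal A}\pi(A)+\sum_{e\in E}w(e)b_e^2-\frac14\sum_{e\notin U}w(e).
\]
The assumptions give $1/2\le w(e)\le3$.
For every $m$, we have
\[
w(e)m(k-m)=(k+\pi(e))m+w(e)b_e^2-w(e)(m-b_e)^2 .
\]
Summing over $e$ and writing $z_e=m_e-a_e$, we obtain
\[
T-\dsum(\mathcal Y)=\Bigl(\sum_{A\in\mathcal A}\pi(A)-\sum_{A\in\mathcal Y}\pi(A)\Bigr)
+\sum_{e\in U}w(e)(z_e-1)^2+\sum_{e\notin U}w(e)z_e(z_e-1).
\]

For (i), let $\mathcal Y$ consist of $\mathcal A$ and the $q$ given members.
All three terms vanish.
Every distance is at most $6L$, so $T\le3Lk^2$.

For (ii), let $\beta$ be the number of positive members missing from $\mathcal Y$ plus the number of negative members in $\mathcal Y$.
The first term is at least $\beta$, because the members of $\mathcal Y$ are distinct and $\pi$ is integral.
Since each $z_e$ is an integer, the second term is at least $\frac12\sum_{e\in U}|z_e-1|$ and the third is nonnegative.
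Moreover, $\sum_e|z_e-n_e|\le L\beta$.
Therefore,
\[
\sum_{e\in U}|n_e-1|\le L\beta+\sum_{e\in U}|z_e-1|\le L\bigl(T-\dsum(\mathcal Y)\bigr).\qedhere
\]
\end{proof}

\subsection{Matroids of rank three and spanning trees}

For a matroid of rank two, the bases are the edges of a graph.
\DDB{} then asks for $k$ edges minimizing a separable convex function of the degrees, which can be done in polynomial time~\cite{Apollonio}.
This is the argument used in~\cite{Frameworks} for minimum cuts of size two.
We show that rank three is already hard.

\begin{theorem}\label{thm:hard-bases}
There is a constant $c>0$ such that approximating \DDB{} within $1-ck^{-5/3}$ is NP-hard.
This holds for uniform matroids of rank three, for partition matroids of rank three, and for spanning trees of a graph consisting of three cycles that share one vertex.
\end{theorem}
\begin{proof}
We encode triples as zero sums, in the manner of the classical reductions to numerical matching problems~\cite{GJ}.
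Let $H$ be the set of pairs $(x,y)$ that occur in a triple of $R$.
The ground set consists of $X\cup Y\cup Z$, three elements $p_h,p'_h,s_h$ for each $h\in H$, and one element $u_r$ for each $r\in R$.
It has $\Theta(n)$ elements.
Let $\mathcal X$ be either the family of all $3$-subsets or the family of transversals of the partition
\[
X\cup\{p'_h\}_{h\in H},\qquad Y\cup Z\cup\{s_h\}_{h\in H},\qquad \{p_h\}_{h\in H}\cup\{u_r\}_{r\in R}.
\]
For $h=(x,y)\in H$ and $r=(x,y,z)\in R$, we call the following members of $\mathcal X$ \emph{intended}:
\[
\{x,y,p_h\},\qquad\{p_h,p'_h,s_h\},\qquad\{p'_h,z,u_r\}.
\]

We construct $\pi$ so that the neutral members are exactly the intended ones.
We introduce variables $\xi_v$ for $v\in X\cup Y\cup Z$ and $\xi_h$ for $h\in H$.
With $h$ and $r$ as above, we put
\[
\pi(v)=\xi_v,\quad \pi(p_h)=-\xi_x-\xi_y,\quad \pi(p'_h)=\xi_h,\quad
\pi(s_h)=\xi_x+\xi_y-\xi_h,\quad \pi(u_r)=-\xi_h-\xi_z .
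\]
The sum over each intended member vanishes identically.
Conversely, consider three distinct elements whose sum vanishes identically.
If some $\xi_h$ occurs in their forms, then they include $p'_h$ and exactly one element with the term $-\xi_h$.
These two determine the third, and the set is intended.
Otherwise, each of the three forms has coefficient sum $1$ or $-2$, so exactly one element is some $p_h$, and the set is $\{x,y,p_h\}$.

We now give positive integer values to the variables one at a time.
Each variable occurs in the forms of $O(1)$ elements, and hence in $O(n^2)$ sums of three forms.
A sum that is not identically zero excludes at most one value for the last of its variables to be assigned.
Thus, in polynomial time, we find values of size $O(n^2)$ for which no such sum vanishes.

There are $\Theta(n^3)$ members, of which $O(n)$ are neutral.
Replacing $\pi$ with $-\pi$ if necessary, we have $|\mathcal A|=\Theta(n^3)$.
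Let $U=X\cup Y\cup Z\cup\{p_h,p'_h:h\in H\}$ and $q=n+|H|$.
Then $k=\Theta(n^3)$, while $a_e$ and $|\pi(e)|$ are $O(n^2)$.
Hence Lemma~\ref{lem:encode} applies with $L=3$.

In a yes-instance, we take $\{x,y,p_h\}$ and $\{p'_h,z,u_r\}$ for each triple $r$ of a matching of size $n$, and $\{p_h,p'_h,s_h\}$ for each of the other $|H|-n$ pairs.
These are $q$ disjoint neutral members covering $U$.
The optimal value is therefore $T$, and $T\le9k^2$.

In a no-instance, let $\mathcal Y$ be any solution and put $\sigma=\sum_{e\in U}|n_e-1|$.
Let $S$ be the set of triples $r$ with $\{p'_h,z,u_r\}\in\mathcal Y$, and let $S_h$ consist of those with pair $h$.
Let $\gamma_h\in\{0,1\}$ indicate whether $\{x,y,p_h\}\in\mathcal Y$.
Then $|S_h|-\gamma_h=n_{p'_h}-n_{p_h}$.
We have $\deg_S(z)=n_z$ for $z\in Z$, and $\deg_S(v)=n_v+\sum_{h\ni v}(|S_h|-\gamma_h)$ for $v\in X\cup Y$.
It follows that $\mathrm{err}(S)\le2\sigma$.
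By~\eqref{eq:no} and Lemma~\ref{lem:encode}(ii), $\dsum(\mathcal Y)\le T-\eta n/12$.

Any approximation factor greater than $1-\eta n/(108k^2)$ thus distinguishes the two cases.
Since $n=\Theta(k^{1/3})$, this proves the theorem for uniform and partition matroids.
Finally, take three cycles sharing one vertex whose edge sets are the three classes of the partition.
The spanning trees are the complements of the transversals, and complementation preserves distances.
\end{proof}

\subsection{Shortest paths and bipartite matchings}

In the previous reduction, $n$ hard choices come with $\Theta(n^3)$ positive members, which dilute the gap.
For paths, $O(n)$ positive members suffice.

\begin{theorem}\label{thm:hard-paths}
There is a constant $c>0$ such that approximating \DDP{} or \DDM{} within $1-c/k$ is NP-hard.
For bipartite matchings, this holds even with unit weights.
\end{theorem}
\begin{proof}
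We build a graph with terminals $s$ and $t$, the vertices of $X\cup Z$, two vertices $y^-,y^+$ for each $y\in Y$, and two vertices $r^-,r^+$ for each $r\in R$.
Its edges are those of the paths
\[
(s,\;x,\;r^-,\;y^-,\;y^+,\;r^+,\;z,\;t)\qquad\text{for }r=(x,y,z)\in R .
\]
The graph is layered.
Its shortest $s$--$t$ paths correspond to the ordered pairs $(r_1,r_2)$ of triples with the same element of $Y$, where the path visits $r_1^-$ and $r_2^+$.
There are $O(n)$ such paths, and each edge and each inner vertex lies on $O(1)$ of them.

For each $y\in Y$, we number the triples containing $y$ by $1,2,\dots$.
If $r$ has number $i$, we set $\pi(r^-y^-)=i$ and $\pi(y^+r^+)=-i$.
All other edges get value zero.
A path is neutral exactly when $r_1=r_2$, so the neutral paths correspond to the triples.
Let $U$ consist of all edges of the forms $sx$, $y^-y^+$, and $zt$, and let $q=n$.
Then $k=\Theta(n)$, and Lemma~\ref{lem:encode} applies with $L=7$.

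In a yes-instance, a matching of size $n$ gives $n$ internally vertex-disjoint neutral paths covering $U$.
The optimal value is then $T=O(k^2)$.
In a no-instance, let $S$ be the set of triples whose neutral paths belong to a given solution.
Then $\sum_{e\in U}|n_e-1|=\mathrm{err}(S)\ge\eta n/2$, so the solution has value $T-\Omega(k)$.
This proves the claim for shortest paths.

For matchings, we regard each path as the set of its seven edges and six inner vertices, and we put $\pi(v)=0$ on the vertices.
The same argument applies with $L=13$.
We orient all edges from $s$ towards $t$ and construct a bipartite graph as follows.
Each inner vertex $v$ becomes an edge $v_{\rm in}v_{\rm out}$, the terminals become vertices $s_{\rm out}$ and $t_{\rm in}$, and each arc $(u,v)$ becomes an edge $u_{\rm out}v_{\rm in}$.
The new edges inherit the weights of the corresponding vertices and arcs.
Since the digraph is acyclic, a perfect matching consists of the arcs of an $s$--$t$ path and the edges $v_{\rm in}v_{\rm out}$ for the vertices off this path.
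This correspondence is a bijection and preserves distances.

To remove the weights, we replace each edge $e$ with a path whose length is an odd integer within distance one of $k^2w(e)$.
The graph stays bipartite, and its perfect matchings correspond bijectively to the old ones.
Two matchings differ on all edges of this path if they differed on $e$, and on none otherwise.
Hence every distance is multiplied by $k^2(1\pm O(k^{-2}))$, which preserves a relative gap of $\Omega(1/k)$.
\end{proof}

\section{Conclusion}\label{sec:concl}

Requiring distinct solutions makes three polynomial-time diversity problems NP-hard, but to different degrees.
Unless $\mathrm P=\mathrm{NP}$, the best relative error achievable in polynomial time is $\Theta(1/k)$ for shortest paths and bipartite matchings.
For matroid bases, it is $O(k^{-3/2}\log^2k)$, and any error at all is confined to matroids of diameter $O(\log k)$.

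The main remaining question is to close the gap between the exponents $3/2$ and $5/3$ in Theorems~\ref{thm:main} and~\ref{thm:hard-bases}.
Our lower bound for matroids uses weights, so it does not settle the complexity of finding distinct diverse spanning trees with unit weights.
Finally, $k$ grows with the input in Theorem~\ref{thm:hard-paths}, and we do not know whether \DDM{} is solvable in polynomial time for every fixed $k$.

\end{document}
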